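\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{definition}{\bf Definition}[section]
\newtheorem{example}{\bf Example}[section]

\newenvironment{proof}{
\begin{trivlist}
\item[\hspace{\labelsep}{\bf\noindent Proof. }] }{\hfill $\Box$\end{trivlist}
\par}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\dd}{\,{\rm d}}

\title{\huge\bf Varentropy comparisons for rearranged densities under the star order and the NBUE property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The varentropy is known to increase when the decreasing rearrangement of the density increases in the convex transform order. We prove that the weaker star order suffices, for densities with finite varentropy on arbitrary $\sigma$-finite measure spaces, and we bound the increment from below with a best possible constant. Within convex families of sufficiently regular transformations that contain the identity, star-shapedness is also necessary. For bounded reference densities we then study a still weaker condition, based on the total time on test transform. Among reference densities with finite varentropy and no flat zones, we determine exactly those for which this condition orders the varentropies. It follows that every NBUE lifetime with a decreasing density has varentropy at most $1$, with equality only in the exponential case. This bound was known under the stronger IFR assumption, and we show that it fails in the HNBUE class.

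\medskip\noindent
{\bf Keywords}: Varentropy; Information content; Decreasing rearrangement; Star order; Excess wealth order; Total time on test.

\medskip\noindent
{\bf Mathematics Subject Classification (MSC)}: 60E15; 62N05; 94A17
\end{abstract}

\section{Introduction}\label{sec:intro}

The information content of a random variable $X$ with probability density function (pdf) $f$ is $-\log f(X)$. Its mean is the entropy $H(X)$ and its variance is the varentropy $V(X)$. The varentropy is unaffected by changes of location and scale, and so it measures the shape of a distribution (cf.\ Song \cite{Song}). Since it is seldom available in closed form, one would like to know which orderings of shape it respects.

Three lines of earlier work bear on this question.
\\
(a) \ Let $X^*$ be a random variable whose pdf is the decreasing rearrangement of $f$. The usual stochastic order between $X^*$ and $Y^*$ is continuous majorization, and it orders the entropies (Hickey \cite{Hickey}; see Melbourne and Roberto \cite{MR} for a transport approach).
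\\
(b) \ Log-concave pdf's on $\mathbb R^n$ satisfy $V(X)\le n$ (see Fradelizi {\em et al.}\ \cite{FMW}, and \cite{FLM} for convex measures). The bound $1$ holds for monotone log-concave distributions on the integers (Melbourne and Palafox-Castillo \cite{MP}).
\\
(c) \ The closest work is that of Di Crescenzo, Paolillo and Su\'arez-Llorens \cite{DPS}, who call the law of $f(X)$ the pdf-related distribution of $X$. For real random variables whose pdf's $f$ and $g$ are supported on intervals and have no flat zones, their Theorem 5.1 and Lemma 4.2 give
\begin{equation}\label{eq:known}
X^*\le_c Y^* \quad\Longleftrightarrow\quad f(X)\le_* g(Y)\quad\Longrightarrow\quad V(X)\le V(Y),
\end{equation}
where $\le_c$ is the convex transform order and $\le_*$ is the star order. They deduce that a residual lifetime with increasing failure rate (IFR) and a strictly decreasing pdf has varentropy at most $1$ (Theorem 5.3 of \cite{DPS}).

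The hypothesis of (\ref{eq:known}) is restrictive. For instance, it fails when $X$ is normal and $Y$ is a contaminated normal. In this paper we replace it by $X^*\le_* Y^*$. On $\mathbb R^n$ this means that $v_Y(p)/v_X(p)$ is increasing, where $v_X(p)$ is the least volume of a set that contains $X$ with probability $p$. For pdf's with finite varentropy on any $\sigma$-finite measure spaces, flat zones allowed, we prove that
\begin{equation}\label{eq:new}
X^*\le_* Y^*\quad\Longrightarrow\quad V(X)+\frac14\,\Var\left[\log\frac{v_Y(U)}{v_X(U)}\right]\le V(Y),
\end{equation}
where $U$ is uniform on $(0,1)$. We also show that (i) the constant $1/4$ is best possible, (ii) the centered information contents are ordered in the convex order, and (iii) a convex family of sufficiently regular transformations containing the identity guarantees the comparison of varentropies only if its members are star-shaped.

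When $g$ is bounded and $H(Y)+\log\|g\|_\infty\le1$, even less is needed for $V(X)\le V(Y)$. The convex transform order asks that a generalized total time on test transform be concave, whereas we need only that it lie above its chord. If $g$ has finite varentropy and no flat zones, the threshold $1$ is exact. For exponential $Y$ we obtain $V(X)\le1$ whenever $X^*$ is new better than used in expectation (NBUE). This contains the IFR bound in (c), the discrete bound in (b), and the case $n=1$ of the log-concave bound in (b).

The material is arranged as follows. Section \ref{sec:back} collects definitions and two standard lemmas. Section \ref{sec:star} characterizes the relation $X^*\le_*Y^*$ through the pdf-related distributions, proves (\ref{eq:new}) and its optimality, and applies it to scale mixtures. Section \ref{sec:ttt} treats the total time on test condition. Section \ref{sec:life} gives the consequences for lifetimes. The main results are Theorems \ref{th:main}, \ref{th:chord} and \ref{th:nbue}.

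The words `increasing' and `decreasing' are used in the weak sense. We write $=_{st}$ for equality in law, $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. The letter $U$ always denotes a uniform random variable on $(0,1)$, and $Z$ a standard exponential one.

\section{Background}\label{sec:back}

Unless otherwise stated, $X$ has pdf $f$ with respect to a $\sigma$-finite measure $\mu$, and $Y$ has pdf $g$ with respect to a $\sigma$-finite measure on a possibly different space. On $\mathbb R^n$ we use Lebesgue measure, and on the integers counting measure. We set
$$
IC(X)=-\log f(X),\qquad H(X)=\E[IC(X)],\qquad V(X)=\Var[IC(X)].
$$
Finite entropy means that $IC(X)$ is integrable, and finite varentropy that it is square integrable. We say that $f$ has no flat zones if the law of $f(X)$ has no atoms.

Let $A$ and $B$ be real random variables with cdf's $F_A,F_B$ and left-continuous quantile functions $F_A^{-1},F_B^{-1}$. We need the following orders (see Shaked and Shanthikumar \cite{SS}).

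(i) We write $A\le_{st}B$, $A\le_{cx}B$ or $A\le_{icx}B$ if $\E[\phi(A)]\le\E[\phi(B)]$ for all $\phi$ that are, respectively, increasing, convex, or increasing and convex, whenever the expectations exist. For integrable variables,
\begin{equation}\label{eq:icx}
A\le_{icx}B\quad\Longleftrightarrow\quad \int_p^1F_A^{-1}(u)\dd u\le\int_p^1F_B^{-1}(u)\dd u\quad\hbox{for all }p\in(0,1),
\end{equation}
and $A\le_{cx}B$ if and only if, in addition, $\E[A]=\E[B]$.

(ii) The dispersive order $A\le_{disp}B$ means that $F_B^{-1}-F_A^{-1}$ is increasing. The excess wealth order $A\le_{ew}B$ means that $\E[(A-F_A^{-1}(p))^+]\le\E[(B-F_B^{-1}(p))^+]$ for all $p\in(0,1)$.

(iii) For positive variables, $A\le_*B$ means that $F_B^{-1}/F_A^{-1}$ is increasing, that is, $\log A\le_{disp}\log B$. The relation $A\le_cB$ means that $F_B^{-1}\circ F_A$ is convex on the support of $A$. It implies $A\le_*B$ for continuous laws supported on intervals with left endpoint $0$.

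\begin{definition}\rm
The decreasing rearrangement of $f$ is
$$
f^*(x)=\inf\{c>0:\mu\{f>c\}\le x\},\qquad x>0,
$$
and $X^*$ is a random variable with pdf $f^*$. We denote by $v_X$ the quantile function of $X^*$, and by $h_X$ the left-continuous quantile function of $IC(X)$.
\end{definition}

A lifetime is an absolutely continuous positive random variable. If its pdf is decreasing on $(0,\infty)$, then $X^*=_{st}X$. The next lemma is Eq.\ (2.1) of \cite{Hickey} in the quantile form used in the proof of Theorem 5.1 of \cite{DPS}, stated so as to allow flat zones.

\begin{lemma}\label{lem:rep}
We have $f(X)=_{st}f^*(X^*)$ and
\begin{equation}\label{eq:rep}
v_X(p)=\int_0^pe^{h_X(u)}\dd u,\qquad 0<p<1.
\end{equation}
Conversely, every increasing $h:(0,1)\to\mathbb R$ equals $h_X$ almost everywhere for some lifetime $X$ with a decreasing pdf.
\end{lemma}
\begin{proof}
For each $c>0$ the sets $\{f>c\}$ and $\{f^*>c\}$ have the same finite measure. Hence $\int f\phi(f)\dd\mu=\int f^*\phi(f^*)\dd x$ for all bounded Borel $\phi$, which is the first claim. The function $f^*$ is positive exactly on an interval $(0,b)$, and $v_X$ is an increasing bijection from $(0,1)$ onto it. The function $-\log f^*\circ v_X$ is increasing and maps $U$ to a copy of $IC(X)$, so it equals $h_X$ almost everywhere. Therefore
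$$
\int_0^pe^{h_X(u)}\dd u=\E\left[\frac{{\bf 1}\{X^*\le v_X(p)\}}{f^*(X^*)}\right]=v_X(p).
$$
For the converse, $v(p)=\int_0^pe^{h(u)}\dd u$ is finite and locally bi-Lipschitz on $(0,1)$. So $X=v(U)$ has the decreasing pdf $\exp(-h\circ v^{-1})$ on $(0,v(1-))$, and $IC(X)=h(U)$.
\end{proof}

We shall use two forms of a classical lemma of Hardy.

\begin{lemma}\label{lem:hardy}
\begin{itemize}
\item[(a)] Let $w_1,w_2\ge0$ satisfy $\int_0^uw_1\le\int_0^uw_2$ for all $u\le p$. Then $\int_0^pkw_1\le\int_0^pkw_2$ for every decreasing $k\ge0$.
\item[(b)] Let $w$ be integrable on $(0,1)$, with $\int_0^uw\le0$ for all $u$ and $\int_0^1w=0$. Then $\int_0^1kw\ge0$ for every increasing $k$ such that $kw$ is integrable.
\end{itemize}
\end{lemma}
\begin{proof}
For (a), write $k=\int_0^\infty{\bf 1}\{k>c\}\dd c$ and note that each nonempty set $\{k>c\}$ is an interval with left endpoint $0$. In (b) we have $\int_u^1w\ge0$ for all $u$. If $k$ is bounded, we may add a constant to make it nonnegative and use the same decomposition. The general case follows by truncation and dominated convergence.
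\end{proof}

Finally, let $Mk(p)=p^{-1}\int_0^pk(u)\dd u$. Hardy's inequality (Theorem 327 of \cite{HLP}) states that
\begin{equation}\label{eq:hardy}
\int_0^1(Mk)^2\le4\int_0^1k^2,\qquad k\in L^2(0,1).
\end{equation}

\section{Pdf-related distributions and the star order}\label{sec:star}

Given $X$ and $Y$, we write
$$
d(p)=h_Y(p)-h_X(p),\qquad r(p)=\log\frac{v_Y(p)}{v_X(p)},\qquad 0<p<1.
$$
By (\ref{eq:rep}), the left derivative of $v_Y\circ v_X^{-1}$ at $v_X(p)$ is $e^{d(p)}$. So $X^*\le_cY^*$ holds if and only if $d$ is increasing. This in turn means that $IC(X)\le_{disp}IC(Y)$, that is, $f(X)\le_*g(Y)$, and we recover the equivalence in (\ref{eq:known}).

The relation $X^*\le_*Y^*$ says only that $r$ is increasing, and then $d$ need not be monotone. The following lemma shows that $d$ still dominates its own running average.

\begin{lemma}\label{lem:key}
We have $X^*\le_*Y^*$ if and only if $r\le d$ on $(0,1)$. In this case
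\begin{equation}\label{eq:key}
\log\left(\frac1p\int_0^pe^{d(u)}\dd u\right)\le r(p)\le d(p),\qquad 0<p<1.
\end{equation}
\end{lemma}
\begin{proof}
By (\ref{eq:rep}) and the left-continuity of $h_X$ and $h_Y$, the function $r$ is locally Lipschitz and has at every point the left derivative
$$
\frac{e^{h_Y}}{v_Y}-\frac{e^{h_X}}{v_X}=\frac{e^{h_X}}{v_X}\,\big(e^{d-r}-1\big).
$$
This proves the equivalence. If $r$ is increasing, then for $u\le p$
$$
\int_0^ue^{h_Y}=e^{r(u)}v_X(u)\le\int_0^ue^{r(p)}e^{h_X}.
$$
Lemma \ref{lem:hardy}(a), with the decreasing function $k=e^{-h_X}$, gives $\int_0^pe^d\le p\,e^{r(p)}$.
\end{proof}

We first give the counterpart of the equivalence in (\ref{eq:known}). The number $e^{-h_X(p)}$ is a quantile of order $1-p$ of $f(X)$. The fraction of $f(X)$ that lies above this level is
$$
R_X(p)=\left(1-\frac{e^{-h_X(p)}}{f(X)}\right)^+.
$$

\begin{proposition}\label{pr:char}
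The following are equivalent:
\begin{itemize}
\item[(a)] $X^*\le_*Y^*$;
\item[(b)] $R_X(p)\le_{icx}R_Y(p)$ for all $p\in(0,1)$;
\item[(c)] $\E[R_X(p)]\le\E[R_Y(p)]$ for all $p\in(0,1)$.
\end{itemize}
Moreover, $X^*\le_cY^*$ if and only if (b) holds with $\le_{st}$ in place of $\le_{icx}$.
\end{proposition}
\begin{proof}
Fix $p$. We have $R_X(p)=_{st}\rho_X(U)$, where $\rho_X(u)=(1-e^{h_X(u)-h_X(p)})^+$ is decreasing, is left-continuous and vanishes for $u\ge p$. Define $\rho_Y$ likewise. For $u\le p$, (\ref{eq:rep}) gives
$$
\int_0^u(\rho_Y-\rho_X)=e^{-h_X(p)}v_X(u)\big(1-e^{r(u)-d(p)}\big).
$$
Under (a) we have $r(u)\le r(p)\le d(p)$, so these integrals are nonnegative and (b) follows from (\ref{eq:icx}). Clearly (b) implies (c). Taking $u=p$, we see that (c) means $r\le d$, which is (a) by Lemma \ref{lem:key}. Lastly, $R_X(p)\le_{st}R_Y(p)$ means $\rho_X\le\rho_Y$, that is, $d(u)\le d(p)$ for all $u\le p$.
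\end{proof}

We now come to the comparison of the varentropies.

\begin{theorem}\label{th:main}
Let $X$ and $Y$ have finite entropies, and let $X^*\le_*Y^*$. Then
\begin{equation}\label{eq:orders}
\log f(X)\le_{ew}\log g(Y)\qquad\hbox{and}\qquad IC(X)-H(X)\le_{cx}IC(Y)-H(Y).
\end{equation}
If $V(Y)$ is finite, then
\begin{equation}\label{eq:main}
V(X)+\frac14\,\Var\left[\log\frac{v_Y(U)}{v_X(U)}\right]\le V(Y),
\end{equation}
and $V(X)=V(Y)$ if and only if $Y^*=_{st}cX^*$ for some $c>0$. The constant $1/4$ cannot be increased.
\end{theorem}
\begin{proof}
The function $d$ is integrable, with mean $\bar d=H(Y)-H(X)$. By (\ref{eq:key}) and Jensen's inequality,
\begin{equation}\label{eq:sandwich}
Md\le r\le d.
\end{equation}
Since $\E[(\log f(X)+h_X(p))^+]=\int_0^p(h_X(p)-h_X(u))\dd u$, and similarly for $Y$, we get
$$
\E[(\log g(Y)+h_Y(p))^+]-\E[(\log f(X)+h_X(p))^+]=p\,\big(d(p)-Md(p)\big)\ge0.
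$$
The quantile of order $1-p$ of $\log f(X)$ is $-h_X(p+)$. Taking limits from the right in $p$ thus gives the first relation in (\ref{eq:orders}).

The function $Md$ is locally absolutely continuous, with derivative $(d-Md)/p\ge0$ almost everywhere. Hence $Md(p)\le Md(1)=\bar d$. So $w=d-\bar d$ satisfies
\begin{equation}\label{eq:w}
\int_0^pw\le0\quad\hbox{for all }p,\qquad\int_0^1w=0.
\end{equation}
As $w$ is the difference of the quantile functions of $IC(Y)-H(Y)$ and $IC(X)-H(X)$, the second relation in (\ref{eq:orders}) follows from (\ref{eq:icx}).

Let $V(Y)$ be finite. By the convex order, $V(X)$ is finite too. From (\ref{eq:w}) and Lemma \ref{lem:hardy}(b) we have $\int_0^1h_Xw\ge0$, and therefore
\begin{equation}\label{eq:pyth}
V(Y)-V(X)=2\int_0^1h_Xw+\int_0^1w^2\ge\int_0^1w^2.
\end{equation}
On the other hand, (\ref{eq:sandwich}) gives $(r-\bar d)^+\le w^+$ and $(r-\bar d)^-\le M(w^-)$. By (\ref{eq:hardy}),
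$$
\Var[r(U)]\le\int_0^1(r-\bar d)^2\le\int_0^1(w^+)^2+4\int_0^1(w^-)^2\le4\int_0^1w^2.
$$
Together with (\ref{eq:pyth}), this proves (\ref{eq:main}). If $V(X)=V(Y)$, then $r$ is constant, which means that $Y^*=_{st}cX^*$. Conversely, if $r$ is constant then so is $d$, and the varentropies agree.

Suppose finally that (\ref{eq:main}) always holds with a constant $C$ in place of $1/4$. Let $X$ be uniform on $(0,1)$, so that $h_X=0$. Given a bounded increasing $k$ and $\varepsilon>0$, Lemma \ref{lem:rep} provides $Y$ with $h_Y=\varepsilon k$ almost everywhere. Then $r=\log M(e^{\varepsilon k})$ is increasing, and $r=\varepsilon Mk+O(\varepsilon^2)$ uniformly. Dividing by $\varepsilon^2$ and letting $\varepsilon\to0$, we find
$$
C\,\Var[Mk(U)]\le\Var[k(U)].
$$
By truncation and (\ref{eq:hardy}), this extends to $k(u)=-u^{-\beta}$ with $0<\beta<1/2$, for which $Mk=k/(1-\beta)$. Hence $C\le(1-\beta)^2$, and $\beta\to1/2$ gives $C\le1/4$.
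\end{proof}

It is natural to ask whether the star order can be weakened in its turn. The convex transform, star and superadditive orders all require $v_Y\circ v_X^{-1}$ to lie in a convex family of maps that contains the identity. Call $T:[0,\infty)\to[0,\infty)$ {\em regular} if $T(x)=\int_0^xT'(y)\dd y$, where $T'\ge0$ has bounded variation on bounded intervals. Call it {\em star-shaped} if $T(x)/x$ is increasing.

\begin{theorem}\label{th:opt}
Let $\mathcal T$ be a convex family of regular maps that contains the identity. The following are equivalent:
\begin{itemize}
\item[(a)] $V(X)\le V(T(X))$ whenever $T\in\mathcal T$ and both $X$ and $T(X)$ are lifetimes with decreasing pdf's and finite varentropies;
\item[(b)] every $T\in\mathcal T$ is star-shaped.
\end{itemize}
\end{theorem}
\begin{proof}
In the setting of (a) we have $v_{T(X)}=T\circ v_X$, so (b) implies (a) by Theorem \ref{th:main}.

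Assume (a), and fix $T\in\mathcal T$ and $0<s<t$. Let $D(x)$ be the total variation of $T'$ on $[0,x]$. For $0\le\varepsilon\le1/2$, the map $T_\varepsilon(x)=(1-\varepsilon)x+\varepsilon T(x)$ belongs to $\mathcal T$ and is bi-Lipschitz on $[0,t]$. Let $X_\varepsilon$ have pdf
$$
f_\varepsilon(x)=c_\varepsilon\exp\big(-{\bf 1}\{x>s\}-2\varepsilon D(x)\big),\qquad 0<x<t,
$$
where $c_\varepsilon$ is the normalizing constant. The function $y\mapsto\log(1-\varepsilon+\varepsilon y)$ is $2\varepsilon$-Lipschitz on $[0,\infty)$, so $2\varepsilon D+\log T_\varepsilon'$ is increasing. Thus $f_\varepsilon$ and $f_\varepsilon/T_\varepsilon'$ are decreasing, and both $X_\varepsilon$ and $T_\varepsilon(X_\varepsilon)$ have decreasing pdf's. Their information contents are bounded and differ by
$$
\log T_\varepsilon'(X_\varepsilon)=\varepsilon\,(T'(X_\varepsilon)-1)+O(\varepsilon^2).
$$
Since $\log f_\varepsilon\to\log f_0$ uniformly on $(0,t)$, we obtain, with $q=\mathbb P(X_0>s)\in(0,1)$,
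\begin{align*}
0\le\lim_{\varepsilon\to0^+}\frac{V(T_\varepsilon(X_\varepsilon))-V(X_\varepsilon)}{2\varepsilon}
&=\Cov\big({\bf 1}\{X_0>s\},T'(X_0)\big)\\
&=q(1-q)\left(\frac{T(t)-T(s)}{t-s}-\frac{T(s)}{s}\right).
\end{align*}
This is equivalent to $T(s)/s\le T(t)/t$.
\end{proof}

\begin{example}\rm
Here is an explicit failure for the superadditive order. The function $\Phi(x)=\min\{(x-1)^+,1\}+(x-3)^+$ is increasing and satisfies $x-2\le\Phi(x)\le(x-1)^+$. It is superadditive: this is clear if one argument is at most $1$, and otherwise $\Phi(x)+\Phi(y)\le x+y-2\le\Phi(x+y)$. So $T(x)=x+(\sqrt2-1)\Phi(x)$ is superadditive. Let the pdf of $X$ equal $2/5$ on $(0,2)$ and $1/5$ on $(2,3)$. The pdf of $T(X)$ takes the successive values $2/5$, $\sqrt2/5$, $1/5$, with probabilities $2/5$, $2/5$, $1/5$. Hence
$$
V(T(X))=\frac7{50}(\log2)^2<\frac8{50}(\log2)^2=V(X).
$$
\end{example}

We close the section with a family of comparisons that (\ref{eq:known}) does not cover.

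\begin{corollary}\label{cor:mix}
Let $X$ have pdf $e^{-\varphi(\|x\|)}$ on $\mathbb R^n$, where $\|\cdot\|$ is a norm and $t\mapsto\varphi(e^t)$ is increasing and convex. Let $W>0$ be independent of $X$. Then $X^*\le_*(WX)^*$. In particular, if both varentropies are finite, then (\ref{eq:orders}) and (\ref{eq:main}) hold with $Y=WX$.
\end{corollary}
\begin{proof}
The pdf's of $X$ and $WX$ are decreasing functions of the norm. If $\omega$ is the volume of the unit ball, it follows that $X^*=_{st}\omega\|X\|^n$ and $(WX)^*=_{st}\omega W^n\|X\|^n$. The pdf of $S=\log\|X\|$ is proportional to $\exp(nt-\varphi(e^t))$, and so it is log-concave. A variable with a log-concave pdf satisfies $S\le_{disp}S+S'$ for every independent $S'$ (Lewis and Thompson \cite{LT}; see also Section 3.B of \cite{SS}). Taking $S'=\log W$ gives $\log X^*\le_{disp}\log(WX)^*$.
\end{proof}

\begin{example}\rm
Corollary \ref{cor:mix} applies to the multivariate normal and Student laws. For instance, a scale mixture $WX$ of a standard normal vector in $\mathbb R^n$ cannot have varentropy below $n/2$.

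Now let $n=1$, and let $W$ equal $\sigma>1$ with probability $q\in(0,1)$ and $1$ otherwise. Let $F$ and $G$ be the cdf's of $|X|$ and $|WX|$, with survival functions $\overline F$ and $\overline G$, and let $T=G^{-1}\circ F$. For $x>0$ we have
$$
q\overline F(x)\le\overline G(\sigma x)<\overline F(x).
$$
The second inequality gives $T(x)<\sigma x$. For each $\eta>0$ we have $\overline F(x-\eta)/\overline F(x)\to\infty$, so the first gives $T(x)>\sigma(x-\eta)$ for large $x$. Thus $T(x)-\sigma x$ is negative and tends to $0$ at infinity, which is impossible for a convex function. Hence $X^*\le_c(WX)^*$ fails, although $X^*\le_*(WX)^*$ holds.
\end{example}

\section{Results based on the total time on test transform}\label{sec:ttt}

Theorem \ref{th:opt} concerns conditions on the map $v_Y\circ v_X^{-1}$ alone. One can go further with conditions that take the reference variable $Y$ into account. For $\theta>0$ define
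$$
\tau_\theta(p)=\int_0^p\left(\frac{g^*(v_Y(u))}{f^*(v_X(u))}\right)^{\theta}{\rm d}u=\int_0^pe^{-\theta d(u)}\dd u,\qquad 0\le p\le1.
$$
The function $\tau_1$ is the generalized total time on test transform of $X^*$ relative to $Y^*$, due to Barlow and Doksum \cite{BD}. When it is finite on $[0,1)$, it is concave if and only if $X^*\le_cY^*$.

\begin{definition}\rm
The pair $(X,Y)$ satisfies condition $(C_\theta)$ if $\tau_\theta(1)<\infty$ and $\tau_\theta(p)\ge p\,\tau_\theta(1)$ for all $p\in(0,1)$.
\end{definition}

For exponential $Y$ and $\theta=1$, the next statement reduces to the classical fact that an increasing failure rate average (IFRA) implies NBUE. Remark \ref{rem:discrete} shows that the converse is false, even for decreasing pdf's.

\begin{proposition}
If $g$ is bounded and $X^*\le_*Y^*$, then $(C_\theta)$ holds for every $\theta>0$.
\end{proposition}
\begin{proof}
For $p<1$ the function $-d$ is bounded above on $(0,p)$, so $\tau_\theta(p)$ is finite. Jensen's inequality for $y\mapsto y^{-\theta}$ and (\ref{eq:key}) give
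$$
\frac{\tau_\theta(p)}{p}\ge\left(\frac1p\int_0^pe^{d}\right)^{-\theta}\ge e^{-\theta d(p)}.
$$
The last term equals $\tau_\theta'(p)$ almost everywhere. Hence $\tau_\theta(p)/p$ is decreasing, and $(C_\theta)$ follows.
\end{proof}

Whether $(C_\theta)$ orders the varentropies depends on the quantity
$$
\kappa(Y)=H(Y)+\log\|g\|_\infty=H(Y)-h_Y(0+)\in[0,\infty].
$$

\begin{theorem}\label{th:chord}
Let $Y$ have finite varentropy, and let $\theta>0$.
\begin{itemize}
\item[(a)] If $\theta\kappa(Y)\le1$ and $(X,Y)$ satisfies $(C_\theta)$, then $X$ has finite varentropy and
\begin{equation}\label{eq:chord}
V(X)+\left[H(Y)-H(X)+\frac1\theta\log\tau_\theta(1)\right]^2\le V(Y).
\end{equation}
Moreover, $V(X)=V(Y)$ if and only if $Y^*=_{st}cX^*$ for some $c>0$.
\item[(b)] If $\theta\kappa(Y)>1$ and $g$ has no flat zones, then there is a lifetime $X$ with a decreasing pdf such that $(C_\theta)$ holds and $V(Y)<V(X)<\infty$.
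\end{itemize}
\end{theorem}
\begin{proof}
Put $a=\theta(h_Y-H(Y))$. This function is increasing, with $\int_0^1a=0$, $\int_0^1a^2=\theta^2V(Y)$ and $a(0+)=-\theta\kappa(Y)$.

(a) We start from the elementary inequality
\begin{equation}\label{eq:elem}
x^2-y^2\le2x\,(e^{x-y}-1),\qquad x,y\ge-1,
\end{equation}
which is strict unless $x=y$. To check it, fix $x$. The right side minus the left side vanishes at $y=x$, and its derivative in $y$ is $2e^{-y}(ye^y-xe^x)$. This has the sign of $y-x$, because $te^t$ is strictly increasing on $[-1,\infty)$.

Let $z=\theta(h_X-H(Y))-\log\tau_\theta(1)$ and $\ell=e^{z-a}=e^{-\theta d}/\tau_\theta(1)$. Condition $(C_\theta)$ reads
$$
\int_0^p\ell\ge p\quad\hbox{for all }p,\qquad\int_0^1\ell=1.
$$
By assumption $a\ge-1$. Since $z$ is increasing, $1\le M\ell(p)\le e^{z(p)+1}$, and so $z\ge-1$ as well. Also $z\le a+\ell$, so that $z$ is integrable. Lemma \ref{lem:hardy}(b), with $w=1-\ell$ and $k=\min(z,N)$, gives $\int_0^1\ell\min(z,N)\le\int_0^1\min(z,N)$. Letting $N\to\infty$, we see by monotone convergence that $\ell z$ is integrable and $\int_0^1z(\ell-1)\le0$. Now (\ref{eq:elem}) yields
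$$
\int_0^1z^2\le\int_0^1a^2+2\int_0^1z(\ell-1)\le\theta^2V(Y).
$$
Since $\int_0^1z^2=\theta^2V(X)+(\int_0^1z)^2$, this is (\ref{eq:chord}). If $V(X)=V(Y)$, equality holds in (\ref{eq:elem}) almost everywhere. Then $z=a$ almost everywhere, so $d$ is constant and $Y^*=_{st}cX^*$ by (\ref{eq:rep}). The converse is as in Theorem \ref{th:main}.

(b) Here $a$ is strictly increasing, and there are $\eta>0$ and $p_0\in(0,1)$ with $a\le-1-\eta$ on $(0,p_0]$. Take $J=(\alpha,p_0)$ with $0<\alpha<p_0$, and define $\gamma$ by
$$
e^{-\gamma}=\frac1{|J|}\int_Je^{-a}.
$$
Let $z=\gamma$ on $J$ and $z=a$ elsewhere. As $a(\alpha)\le\gamma\le a(p_0)$, the function $z$ is increasing. By Lemma \ref{lem:rep} there is a lifetime $X$ with a decreasing pdf and $h_X=z/\theta$ almost everywhere, and its varentropy is finite. The function $e^{-\theta d}$ is proportional to $e^{z-a}$. The latter equals $1$ off $J$, and on $J$ it is decreasing with average $1$. Hence $(C_\theta)$ holds.

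By the strict form of Jensen's inequality, $\delta=\int_J(a-\gamma)$ is positive. It tends to $0$ as $\alpha\to p_0$, so we may assume that $\delta<2\eta$. The function $y\mapsto(\log y-\eta)^2$ is concave on $[e^{1+\eta},\infty)$, which contains the values of $e^{-a}$ on $J$. A second use of Jensen's inequality gives $\int_J(a+\eta)^2\le|J|(\gamma+\eta)^2$, that is, $\int_J(\gamma^2-a^2)\ge2\eta\delta$. Since $\int_0^1z=-\delta$, we conclude that
$$
\theta^2\big(V(X)-V(Y)\big)=\int_J(\gamma^2-a^2)-\delta^2\ge\delta(2\eta-\delta)>0.
$$
\end{proof}

\begin{remark}\rm
A log-concave pdf on $\mathbb R^n$ satisfies $\kappa(Y)\le n$ (Proposition I.2 of Bobkov and Madiman \cite{BM}). So part (a) applies to every such reference with $\theta=1/n$. If $Y$ is normal in $\mathbb R^n$, then $\kappa(Y)=V(Y)=n/2$. In this case $(C_\theta)$ guarantees $V(X)\le n/2$ if and only if $\theta\le2/n$.
\end{remark}

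\section{Varentropy, residual lifetimes and ageing classes}\label{sec:life}

Let $X$ be a lifetime with survival function $\overline F$. For $t\ge0$ with $\overline F(t)>0$, let $X_t=[X-t\,|\,X>t]$ be its residual lifetime, and let $m(t)=\E[X_t]$. We call $X$ new better than used (NBU) if $X_t\le_{st}X$ for all such $t$, and new worse than used (NWU) if $X_t\ge_{st}X$ for all such $t$. A lifetime with finite mean is NBUE if $m(t)\le\E[X]$ for all such $t$. It is harmonic NBUE (HNBUE) if $\int_t^\infty\overline F\le\E[X]\,e^{-t/\E[X]}$ for all $t\ge0$. We recall the strict inclusions (see \cite{BP} and \cite{Klefsjo})
$$
\hbox{IFR}\subset\hbox{IFRA}\subset\hbox{NBU}\subset\hbox{NBUE}\subset\hbox{HNBUE},
$$
where IFR and IFRA amount to $X\le_cZ$ and $X\le_*Z$. For decreasing pdf's, we now determine how far along this chain the bound $V(X)\le1$ extends.

\begin{theorem}\label{th:nbue}
Let $X$ have a pdf on a $\sigma$-finite measure space, and let $X^*$ be NBUE. Then $X$ has finite varentropy and
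$$
V(X)\le1-\big(1+\log\E[X^*]-H(X)\big)^2\le1.
$$
Moreover, $V(X)=1$ if and only if $X^*$ is exponential.
\end{theorem}
\begin{proof}
Take $Y=Z$, so that $h_Y(u)=-\log(1-u)$ and $H(Y)=V(Y)=\kappa(Y)=1$. By (\ref{eq:rep}),
$$
\tau_1(p)=\int_0^p(1-u)\,v_X'(u)\dd u=\int_0^{v_X(p)}\mathbb P(X^*>x)\dd x,\qquad\tau_1(1)=\E[X^*].
$$
Thus $(\tau_1(1)-\tau_1(p))/(1-p)$ is the mean residual life of $X^*$ at $v_X(p)$, and $(C_1)$ is exactly the NBUE property of $X^*$. Now apply Theorem \ref{th:chord}(a).
\end{proof}

A log-concave pdf on the line has a log-concave, hence IFR, rearrangement. So Theorem \ref{th:nbue} includes the one-dimensional bound of \cite{FMW}. It also strengthens Theorem 5.3 of \cite{DPS}, as follows.

\begin{corollary}
Let $X$ be a lifetime and let $\overline F(t)>0$. Suppose that $f$ is decreasing on $(t,\infty)$ and that $m(s)\le m(t)<\infty$ for all $s\ge t$ with $\overline F(s)>0$. Then
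$$
V(X_t)\le1-\big(1+\log m(t)-H(X_t)\big)^2.
$$
\end{corollary}
\begin{proof}
The lifetime $X_t$ has a decreasing pdf and is NBUE, with mean $m(t)$.
\end{proof}

\begin{corollary}\label{cor:discrete}
Let $N$ have a decreasing probability mass function on $\{0,1,2,\dots\}$ and a finite mean. If $\E[N-j\,|\,N\ge j]\le\E[N]$ for all integers $j\ge0$ with $\mathbb P(N\ge j)>0$, then $V(N)<1$.
\end{corollary}
\begin{proof}
We have $N^*=_{st}N+U$, with $U$ independent of $N$. The mean residual life of $N^*$ at $j$ is $\E[N-j\,|\,N\ge j]+1/2\le\E[N^*]$. Hence, with $Y=Z$, the inequality $\tau_1(p)\ge p\,\tau_1(1)$ holds at all the points $p_j=\mathbb P(N<j)$. On $(p_j,p_{j+1})$ the derivative $\tau_1'(u)=(1-u)/\mathbb P(N=j)$ is decreasing, so the inequality holds there by concavity. Thus $N^*$ is NBUE. It is not exponential, and Theorem \ref{th:nbue} gives the result.
\end{proof}

\begin{remark}\label{rem:discrete}\rm
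Decreasing log-concave mass functions satisfy these hypotheses, so Corollary \ref{cor:discrete} extends the varentropy bound of \cite{MP}. If $N$ is geometric, then $-x^{-1}\log\mathbb P(N^*>x)$ takes the same value at all positive integers but is not constant. Hence $N^*$ is NBUE but not IFRA. So the pair $(N,Z)$ satisfies $(C_1)$, although $N^*\le_*Z$ fails.
\end{remark}

In the NBU class the comparison extends from the variance to all convex functions, and it has a dual form.

\begin{proposition}
Let $X$ be a lifetime with a decreasing pdf and finite entropy. If $X$ is NBU, then $IC(X)-H(X)\le_{cx}Z-1$. If $X$ is NWU, then $Z-1\le_{cx}IC(X)-H(X)$, and so $V(X)\ge1$.
\end{proposition}
\begin{proof}
For $t=v_X(p)$ we have $H(X_t)=(1-p)^{-1}\int_p^1h_X+\log(1-p)$. Also $\int_p^1(h_Z-1)=-(1-p)\log(1-p)$. Therefore
$$
\int_p^1(h_Z-1)-\int_p^1\big(h_X-H(X)\big)=(1-p)\big(H(X)-H(X_t)\big).
$$
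Let $A\le_{st}B$ be lifetimes with finite entropies, and let $B$ have a decreasing pdf $f_B$. Then $H(A)\le\E[-\log f_B(A)]\le H(B)$, by Gibbs' inequality and the stochastic order (cf.\ \cite{Hickey}). Both $X$ and $X_t$ have decreasing pdf's, so the displayed quantity is nonnegative in the NBU case and nonpositive in the NWU case. The claims follow from (\ref{eq:icx}).
\end{proof}

The last result shows that the bound $V(X)\le1$ for NBUE lifetimes with decreasing pdf's survives none of three natural relaxations of the hypotheses.

\begin{proposition}
\begin{itemize}
\item[(a)] There is an HNBUE lifetime with a strictly decreasing pdf and $V(X)>1$.
\item[(b)] For every $\varepsilon>0$, the varentropy is unbounded on the class of lifetimes with a strictly decreasing pdf and $m(t)\le(1+\varepsilon)\E[X]<\infty$ for all $t$.
\item[(c)] The varentropy is unbounded on the class of all IFR lifetimes.
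\end{itemize}
\end{proposition}
\begin{proof}
(a) Let $\psi\ge0$ be a nonzero smooth function with compact support in $(0,1)$ and $|\psi'''|\le1/2$. For $0<\delta<\log2$ put
$$
f(x)=e^{-x}+b(x),\qquad b(x)=-\delta\,\psi''(x/\delta),\qquad x>0.
$$
Then $f'<0$, $f(x)=e^{-x}$ for $x\ge\delta$, and $\int b=0$. So $f$ is a strictly decreasing pdf. Two integrations give
$$
\int_t^\infty\overline F(x)\dd x=e^{-t}-\delta^3\psi(t/\delta).
$$
Hence $\E[X]=1$ and $X$ is HNBUE.

Let $\phi_j(y)=y(1+\log y)^j$, so that $V(X)=\int\phi_2(f)-(\int\phi_1(f))^2$. We have $\phi_1'(e^{-x})=2-x$, $\phi_2'(e^{-x})=(1-x)(3-x)$ and $\phi_2''(1)=4$. Moreover,
$$
\int b=\int xb=0,\qquad\int x^2b=O(\delta^4),\qquad\int b^2=\delta^3\int(\psi'')^2.
$$
On the support of $b$, both $f(x)$ and $e^{-x}$ equal $1+O(\delta)$. Taylor's formula around $e^{-x}$ therefore gives
$$
\int\phi_1(f)=O(\delta^3),\qquad\int\phi_2(f)=1+2\delta^3\int(\psi'')^2+O(\delta^4).
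$$
Thus $V(X)>1$ for small $\delta$.

(b) Let $q=\varepsilon/(1+\varepsilon)$ and $f(x)=(1-q)e^{-x}+qLe^{-Lx}$, with $L>1$. Then $m(t)\le1\le(1+\varepsilon)\E[X]$. On the event $\{X\le1/L\}$, whose probability is at least $q(1-e^{-1})$, we have $f(X)\ge qL/e$. On the event $\{X\ge1\}$, whose probability is at least $(1-q)e^{-1}$, we have $f(X)\le1$. Hence $V(X)\to\infty$ as $L\to\infty$.

(c) Let the hazard rate of $X$ equal $1$ on $(0,1]$ and $L>1$ on $(1,\infty)$. Since $-\log\overline F(X)=_{st}Z$, we have $IC(X)=_{st}Z-{\bf 1}\{Z>1\}\log L$. The variance of this variable tends to infinity with $L$.
\end{proof}

\end{document}
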